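\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\ds}{\mathit{ds}}
\newcommand{\short}{\mathit{sf}}
\newcommand{\phragmen}{Phragm\'en}

\title{Perpetual Consensus: How Far Can Voters Fall Behind?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perpetual Consensus is a rule for repeated approval elections in which voters earn weight in every round and pay for the decisions that they win. We ask how long this rule can neglect a voter or a group, and how the answer depends on the number of alternatives. First, we consider dry spells, for which a quadratic upper bound was known. With $n$ voters and at most $m$ alternatives per round, the longest dry spell has length $(\frac14+o(1))\,n\ln\min(m,n)$ as $\min(m,n)\to\infty$. A different division of the payments reduces it to at most $2n-2$. Second, we consider proportionality when the size of the electorate is unrestricted. If the number of alternatives is unrestricted too, the perpetual proportionality degree of the rule is zero, and a $p$-fraction of the voters with identical ballots is asymptotically guaranteed exactly a $2p^2/(1+p)$-fraction of the decisions. With $2\le m\le k$ alternatives, the largest amount by which such a group can miss its quota within $k$ rounds is $\exp(\Theta(\sqrt{\ln m\ln k}))$ as $k\to\infty$. In particular, it is unbounded already for binary decisions.
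\end{abstract}

\section{Introduction}

A reading group that picks a book every month may want to compensate the members who were outvoted. A simple way to do so is to keep accounts. All members receive the same income, votes are weighted by savings, and the supporters of the chosen book share a fixed price. A member who keeps losing becomes richer and must eventually get her way. Before she agrees to this system, however, she will want to know what ``eventually'' means.

This system is \emph{Perpetual Consensus}, one of the rules with which Lackner~\cite{L20} initiated the study of perpetual voting. Lackner and Maly~\cite{LM21} showed that it coincides with Frege's apportionment method if every voter approves a single alternative and never changes her mind. In that setting the rule is well understood. Much less is known about changing preferences, although these are the main reason for the perpetual model. In this paper, we ask how far the rule lets voters fall behind when coalitions change, and whether it helps to limit the number $m$ of alternatives per round.

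First, we study \emph{dry spells}, i.e., consecutive rounds that a voter loses. For $n$ voters, the best guarantee that we are aware of is $(n^2+3n)/4$~\cite{L20,LM21}. We show that, for $\mu=\min(m,n)\ge3$, the worst case is
\[
\tfrac14\,n\ln\mu\pm O(n\ln\ln\mu).
\]
Dry spells are thus linear in $n$ for every fixed $m$, but not in general. The logarithm is caused by splitting the price equally. If supporters pay in proportion to their savings, no dry spell is longer than $2n-2$, and the rule still extends Frege's method.

Second, we study groups that cast identical ballots, and look for guarantees that hold for electorates of every size. Lackner and Maly~\cite{LM21} left the perpetual proportionality degree of Perpetual Consensus open. We show that it is zero. A finer guarantee does exist: over $k$ rounds, a group with share $p$ wins at least $\frac{2p^2}{1+p}k-O(\sqrt k)$ decisions, and the coefficient is optimal if $m$ is unrestricted. So one half of the electorate may get only a third of the decisions, and one tenth may get less than two percent. Having few alternatives restores the proportional share $pk$ up to an additive error. For large $k$ and $2\le m\le k$, the worst error is $\exp(\Theta(\sqrt{\ln m\ln k}))$. For fixed $m$, this is smaller than every power of $k$ and larger than every power of $\ln k$.

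\subsubsection*{Related work}

The closest works are \cite{L20,LM21} and their continuation~\cite{LM23}, which contrasts the proportionality of Perpetual Consensus with that of \emph{Perpetual \phragmen}. The latter rule is a useful benchmark. Its longest dry spell has length $2n-2$~\cite{LM21}. It also satisfies proportional justified representation~\cite{CGP24}, so a group with identical ballots and share $p$ wins at least $\lfloor pk\rfloor$ rounds. Kozachinskiy, Shen and Steifer~\cite{KSS25} bound the total number of rounds that a voter loses, for other rules and under a restriction on conflicts between voters.

\emph{Frege's method} was analyzed by Harrenstein, Lackner and Lackner~\cite{HLL22}, who showed that it violates lower quota. It is the greedy algorithm for the chairman assignment problem, under which none of $m$ parties is ever more than $\frac12+\dots+\frac1m$ seats below its quota~\cite{C11}. Conze, Janson and \"Oberg~\cite{CJO26} proved that this bound is sharp even for fixed votes. In these works, exactly one of $m$ accounts is charged per round. Under Perpetual Consensus, changing coalitions share the charge, and our results show that no bound on a group's shortfall in terms of $m$ alone survives.

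Two of our ingredients are borrowed. The sum of squares in Lemma~\ref{lem:basic} is the standard potential for max-weight scheduling~\cite{TE92}. Charging voters in proportion to their weight is the idea behind the Enestr\"om--\phragmen{} method~\cite{CMS19}.

\section{The Model}\label{sec:model}

We use the formalism of \cite{L20,LM21}. There is a set $N$ of $n$ voters. A \emph{$k$-decision sequence} specifies, for each round $t\le k$, a set $C_t$ of alternatives and a non-empty approval set $A_t(v)\subseteq C_t$ for every voter $v$. A rule selects a winner $w_t\in C_t$ without knowing later rounds. Voter $v$ is \emph{satisfied} in round $t$ if $w_t\in A_t(v)$, and her \emph{satisfaction} is the number of such rounds. A sequence is \emph{simple} if all rounds are identical and all approval sets are singletons. We write $m$ for an upper bound on all $|C_t|$ and let $\mu=\min(m,n)$.

A non-empty group $G\subseteq N$ is \emph{uniform} if, in every round, all its members submit the same approval set. Its \emph{share} is $p=|G|/n$, and its satisfaction is that of any member. Every single voter forms a uniform group.

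\subsubsection*{Perpetual Consensus}

Every voter starts with \emph{weight} $\alpha_1(v)=1$. The score of an alternative is the sum of the positive weights of the voters who approve it. An alternative of maximum score wins; our results hold for any tie-breaking. The \emph{payers} of round $t$ are
$S_t=\{v: w_t\in A_t(v)\text{ and }\alpha_t(v)>0\}$, and
\[
\alpha_{t+1}(v)=\begin{cases}\alpha_t(v)+1-n/|S_t|&\text{if }v\in S_t,\\ \alpha_t(v)+1&\text{otherwise.}\end{cases}
\]

It is often convenient to use the \emph{balance} $x_t(v)=\alpha_t(v)/n$. In these units, every voter earns $1/n$ per round and a decision costs $1$. For $U\subseteq N$, let $x_t(U)=\sum_{v\in U}x_t(v)$. With $y^+=\max(y,0)$ and $y^-=\max(-y,0)$, we define
\[
P_t=\sum_{v}x_t(v)^+,\qquad Q_t=\sum_v x_t(v)^-,\qquad M_t=\max_v x_t(v),\qquad \sigma_t=x_t(S_t).
\]
These are the total savings, the total debt, the largest balance, and the winning score.

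\begin{lemma}\label{lem:basic}
Under Perpetual Consensus, the following hold in every round $t$.
\begin{enumerate}[label=(\roman*),nosep]
\item $x_t(N)=1$, $P_t=Q_t+1$, $Q_{t+1}\le Q_t+1$, and $M_t\le t/n$.
\item $\sigma_t\ge M_t$ and $\sigma_t\ge P_t/\mu$.
\item The members of a uniform group $G$ have equal balances, and $-1<x_t(G)\le\sigma_t$.
\item $\sum_v x_t(v)^2\le3\mu$.
\end{enumerate}
The statements about balances alone also hold after the last round.
\end{lemma}

\begin{proof}
Part (i) holds because incomes and payments both add up to $1$ in each round. Every voter approves some alternative, so $\sigma_t\ge M_t\ge P_t/n$ and the scores add up to at least $P_t$. This gives (ii). A uniform group approves a common alternative, pays only while its balance is positive, and pays at most $1$ per round. This gives (iii).

For (iv), let $E_t=\sum_v x_t(v)^2$ and $d=1/|S_t|\ge1/n$. Then $E_1\le1$ and
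\[
E_{t+1}-E_t=\tfrac1n+d(1-2\sigma_t).
\]
If $\sigma_t\ge1$, then $E_{t+1}\le E_t$. Otherwise all balances lie in $(-1,1)$ and $P_t<\mu$. In this case $E_t\le P_t+Q_t<2\mu-1$, and so $E_{t+1}\le2\mu+1\le 3\mu$.
\end{proof}

\section{Dry Spells}\label{sec:dry}

\begin{definition}[Dry spells \cite{L20}]
A \emph{dry spell of length $\ell$} consists of $\ell$ consecutive rounds in none of which a given voter is satisfied. We write $\ds(n,m)$ for the greatest length of a dry spell under Perpetual Consensus with $n$ voters and at most $m$ alternatives per round.
\end{definition}

During a dry spell of length $\ell$, a balance grows by $\ell/n$, starting from more than $-1$. Hence Lemma~\ref{lem:basic} already gives $\ds(n,m)\le n(1+\sqrt{3\mu})$. The true dependence on $\mu$ is logarithmic.

\begin{theorem}\label{thm:dry}
There is a constant $C$ such that, for all $n,m\ge3$ and $\mu=\min(m,n)$,
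\[
\Bigl|\ds(n,m)-\frac n4\ln\mu\Bigr|\le C\,n\ln\ln\mu .
\]
The lower bound holds even for dry spells that start in round $1$ and for sequences in which all approval sets are singletons.
\end{theorem}

The proof is in Appendix~\ref{app:dry}. Here we only give the intuition for the constant. Suppose that $h$ voters have a large balance $M$. The others must then owe about $hM$ in total. Debts are repaid by income, so they have to be renewed all the time. A round with individual payment $d$ creates at most one unit of debt, which disappears linearly within $dn$ rounds. To sustain a debt of $hM$, the average payment must thus be about $2hM/n$ or more. Since the winning score is at least $M$, a round reduces the sum of squared savings by at least about $2dM$. On average this is $4hM^2/n$, a $4/n$-fraction of that sum. The sum is at most $3\mu$ to begin with, so it is used up after about $\frac n4\ln\mu$ rounds.

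In the matching construction, rich voters form small coalitions with poor voters, who are pushed into debt although the coalition could afford the price. This is the only reason for superlinear dry spells.

\begin{definition}
A \emph{debt-averse variant} of Perpetual Consensus differs from it only in how the price $1$ is divided into non-negative payments of the voters in $S_t$. After paying, and before receiving her income, each payer must have balance at least $\min(0,\sigma_t-1)$.
\end{definition}

For example, we can charge each payer $v$ the amount $x_t(v)/\sigma_t$. On simple sequences all payers have the same balance, so this variant agrees with Perpetual Consensus and with Frege's method.

\begin{proposition}\label{prop:averse}
Under a debt-averse variant, every dry spell has length at most $2n-2$.
\end{proposition}

\begin{proof}
We claim that all balances in round $t$ are at least $\min(0,M_t-1)$. This is true for $t=1$. Since $\sigma_t\ge M_t$, the same lower bound holds after the payments of round $t$. The income then raises every balance by $1/n$, while $M_{t+1}\le M_t+1/n$. This proves the claim.

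If $M_t>1$, all balances would be non-negative and their sum would exceed $1$. Hence $1/n\le M_t\le1$. By the argument above, all balances in round $t+1$ are at least $M_t-1+1/n$. So balances always lie in $[2/n-1,1]$, and none can grow by $1/n$ more than $2n-2$ times in a row.
\end{proof}

\section{Proportionality with Changing Preferences}\label{sec:prop}

After $k$ rounds, a uniform group with share $p$ has a \emph{quota} of $pk$. If its satisfaction is $s$, we call $pk-s$ its \emph{shortfall}. The group pays only when it is satisfied, and then at most $1$. Therefore
\begin{equation}\label{eq:quota}
x_t(G)\ge pt-s\qquad\text{for all }t\le k.
\end{equation}
For a fixed electorate, Lemma~\ref{lem:basic}(iv) thus bounds the shortfall independently of $k$. That bound grows with $n$, however, and a large electorate will rarely take enough decisions for it to be useful. We look for guarantees that do not depend on $n$.

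\subsection{Arbitrarily Many Alternatives}

Adapting a notion of Skowron~\cite{S21}, Lackner and Maly~\cite{LM21} say that a rule has \emph{perpetual proportionality degree} $f\colon\mathbb N\to\mathbb R$ if every uniform group with quota at least $\ell$ has satisfaction at least $f(\ell)$.

\begin{corollary}\label{cor:degree}
If Perpetual Consensus has perpetual proportionality degree $f$, then $f(\ell)\le0$ for all $\ell$.
\end{corollary}

\begin{proof}
For $m=n$ large enough, Theorem~\ref{thm:dry} yields a voter who is not satisfied in any of the first $\ell n$ rounds. After these rounds, her quota is $\ell$.
\end{proof}

The share of this voter tends to zero as $\ell$ grows. Groups with a fixed share do have a guarantee, but it is roughly quadratic in their share.

\begin{theorem}\label{thm:share}
Consider Perpetual Consensus.
\begin{enumerate}[label=(\roman*),nosep]
\item In every $k$-decision sequence, a uniform group with share $p$ has satisfaction at least $\frac{2p^2}{1+p}k-2\sqrt{k+1}-2$.
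\item Let $0<p<1$ and $n\ge k^2$ with $pn\in\mathbb N$. There is a $k$-decision sequence with $n$ voters in which a uniform group with share $p$ has satisfaction at most $\frac{2p^2}{1+p}k+2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $G$ be the group, $s$ its satisfaction, $\delta_t=x_t(G)$, and $\theta=\sqrt{s+1}$. It suffices to show that
\begin{equation}\label{eq:share}
2p^2k\le(1+p)s+2\theta+2 .
\end{equation}
This holds for $k=0$ and is preserved by appending a round that satisfies $G$, because $2p^2\le1+p$. So we may assume that $G$ is not satisfied in round $k$. If $\delta_k\le\theta$, then $pk\le s+\theta$ by \eqref{eq:quota}, which implies \eqref{eq:share}. Otherwise, let $t_0<k$ be the last round with $\delta_{t_0}\le\theta$. It exists since $\delta_1=p$.

We bound the debt $Q_k$. Only voters outside $G$ are in debt, and each of them owes at most her most recent payment. Before round $t_0$, the group has paid $pt_0-\delta_{t_0}$. Since $pt_0\le s+\theta$, the payments of the other voters in rounds $1,\dots,t_0$ add up to at most
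\[
(1-p)t_0+\theta\le\frac{(1-p)s+\theta}{p}.
\]
For $t>t_0$, Lemma~\ref{lem:basic} gives $|S_t|\,t/n\ge\sigma_t\ge\delta_t>\theta$. An individual payment in such a round is thus at most
\[
\frac{t}{n\delta_t}\le\frac{s+\delta_t}{pn\delta_t}\le\frac{1+\theta}{pn}.
\]
Summing over the voters, we obtain $pQ_k\le(1-p)s+2\theta+1$. On the other hand, $S_k$ is disjoint from $G$, so $Q_k+1=P_k\ge\sigma_k+\delta_k\ge2(pk-s)$. These two inequalities imply \eqref{eq:share}.

(ii) Let $t_0=\lceil 2pk/(1+p)\rceil\le k$. A group $G$ of $pn$ voters always approves $\{a\}$. In the first $t_0$ rounds, each other voter approves an alternative of her own. Afterwards, they all approve $\{b\}$. Whenever $a$ wins, $G$ pays the whole price. Hence, if $a$ wins round $t$, it has then won $pt-\delta_t+1$ times in total, and $\delta_t>0$.

It follows that $a$ wins at most $pt_0+1\le\frac{2p^2}{1+p}k+2$ of the first $t_0$ rounds. The remaining ones are paid for by at most $k$ voters. These voters pay at least $(1-p)t_0-1$, and their total income up to round $k$ is at most $k^2/n\le1$. Thus $P_t=Q_t+1\ge(1-p)t_0-1$ for $t_0<t\le k$. If $a$ wins such a round, then $\delta_t\ge P_t/2$, and its number of wins so far is at most
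\[
pk-\frac{(1-p)t_0}{2}+\frac32\le\frac{2p^2}{1+p}k+\frac32 .\qedhere
\]
\end{proof}

\subsection{Few Alternatives}

The sequence in Theorem~\ref{thm:share}(ii) begins with a highly fragmented opposition, and so it needs many alternatives. Let us see what happens without them.

\begin{definition}
Let $\short(k,m)$ be the supremum of the shortfalls of uniform groups under Perpetual Consensus, over all decision sequences with at most $k$ rounds, at most $m$ alternatives per round, and any number of voters.
\end{definition}

On simple sequences, the shortfall is at most $\ln m$~\cite{C11}. In general, it also depends on $k$.

\begin{theorem}\label{thm:few}
There are constants $c,C,k_0>0$ such that, for all $k\ge k_0$ and $2\le m\le k$,
\[
\exp\bigl(c\sqrt{\ln m\ln k}\bigr)\le\short(k,m)\le\exp\bigl(C\sqrt{\ln m\ln k}\bigr).
\]
The lower bound holds even for groups that form a majority and for sequences in which all approval sets are singletons.
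\end{theorem}

The proof is in Appendix~\ref{app:few}. Both bounds reflect the same mechanism. A small set of voters with total savings $\theta$ can decide every round until the others have saved about $m\theta$. Meanwhile, a larger set of voters can be allowed to collect these new savings. Each such generation multiplies the total savings by about $m$, but has to live much shorter than the one before. With $I$ generations, the savings reach $m^{\Theta(I)}$ and the number of rounds is $m^{\Theta(I^2)}$.

Table~\ref{tab:overview} collects our results on Perpetual Consensus.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & Per.\ Consensus & Per.\ \phragmen\\
\midrule
Longest dry spell ($\mu\to\infty$) & $(\frac14+o(1))\,n\ln\mu$ & $\le 2n-2$\\
Perpetual proportionality degree & $0$ & $\ge(\ell-1)/2$\\
Guaranteed fraction for share $p$ ($k\to\infty$) & $2p^2/(1+p)$ & $\ge p$\\
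Largest shortfall ($2\le m\le k$, $k$ large) & $\exp(\Theta(\sqrt{\ln m\ln k}))$ & $\le 1$\\
\bottomrule
\end{tabular}
\caption{Worst-case behavior. The last three rows range over electorates of all sizes. The entries for Perpetual \phragmen{} are from \cite{LM21,CGP24}.}
\label{tab:overview}
\end{table}

\section{Discussion}

We asked how far Perpetual Consensus lets voters fall behind. For individual voters, the rule is much better than the quadratic bound suggested, and the remaining logarithmic factor can be removed by changing the payments. For groups in large electorates, it is much worse than its connection to Frege's method suggests. This second problem is not caused by equal payments. In the sequence of Theorem~\ref{thm:share}(ii), the damage is done by single voters who win a round and owe almost its whole price for the rest of the process.

Several questions remain. We have not determined the constant in the exponent of Theorem~\ref{thm:few}, nor the second-order term in Theorem~\ref{thm:dry}. The constructions for these two theorems need very large electorates, so exact values for small committees would be of practical interest. Finally, Corollary~\ref{cor:degree} uses more and more alternatives as $\ell$ grows, and we do not know the perpetual proportionality degree for fixed $m$.

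\appendix

\section{Proofs for Section~\ref{sec:dry}}\label{app:dry}

\subsection{The Upper Bound in Theorem~\ref{thm:dry}}

Let $\psi(y)=(e^{4y}-1-4y)/4=\sum_{i\ge0}4^{i+1}y^{i+2}/(i+2)!$. Then $\psi'(y)=4(y+\psi(y))$, and $\psi(y)\le\psi(1)y^2\le13y^2$ on $[0,1]$. Since $(i+2)!\ge2^{i+1}$, we also have
\begin{equation}\label{eq:psi}
\psi(y)\le\frac{2y^2}{1-2y}\qquad\text{for }0\le y<\tfrac12 .
\end{equation}
For a number $M\ge3$ and a vector $x\in\mathbb R^N$ whose entries are at most $M$, define
\[
\Psi=\sum_v\psi(x(v)^-),\qquad V=\sum_v(x(v)-M+1)^+,\qquad
\Phi=\sum_v(x(v)^+)^2+(M-\tfrac12)(\Psi+2V),
\]
and $F(x,M)=M^5\Phi$. We write $F_t=F(x_t,M_t)$.

\begin{lemma}\label{lem:decay}
If $M_t\ge3$ and $M_{t+1}\ge3$, then $\ln F_{t+1}\le\ln F_t-\frac1n\bigl(4-\frac{25}{M_t}\bigr)$.
\end{lemma}

\begin{proof}
We move from $(x_t,M_t)$ to $(x_{t+1},M_{t+1})$ in three steps.

\emph{Step 1: the payments.} Keep $M=M_t$ fixed, and let $s=|S_t|$ and $d=1/s$. As $((y-d)^+)^2\le(y-d)^2$, the sum $\sum_v(x(v)^+)^2$ decreases by at least $2d\sigma_t-d\ge2d(M-\frac12)$. We show that $\Psi+2V$ increases by at most $2d$, so that $F$ does not increase.

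Let $j$ be the number of payers with balance at least $d$. Since $\sigma_t\ge3$, we have $j\ge1$. The term $\Psi$ increases by at most $(s-j)\psi(d)$, and $V$ does not increase. For $s\ge3$, inequality \eqref{eq:psi} reads $\psi(d)\le2d/(s-2)$. This settles the case $j\ge2$, where $s=2$ is trivial.

If $j=1$, then $(s-1)\psi(d)\le4d$; for $s=2$ this follows from $\psi(\frac12)<2$. The one payer with balance at least $d$ then has balance at least $\sigma_t-(s-1)d\ge M-1+d$. So $V$ decreases by at least $d$, and the total increase is again at most $2d$.

\emph{Step 2: the income.} Raise $M$ and all entries of $x$ at unit speed for a time of $1/n$. Let $P$ and $Q$ be the current savings and debt. The entries add up to at most $1$, so $Q\ge P-1$. The richest voter has paid at most $1$, so $P\ge M-1$, and hence $4M-2\le6P$. The term $V$ is constant and satisfies $V\le P/M$. It follows that $\Phi\le(M+2)(P+\Psi)$, and that the derivative of $\Phi$ is
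\begin{align*}
\Phi'&=2P+\Psi+2V-(4M-2)(Q+\Psi)\\
&\le4P+\Psi-(4M-2)(P+\Psi)+6P\;\le\;-(4M-12)(P+\Psi).
\end{align*}
Therefore
\[
(\ln F)'\le\frac5M-\frac{4M-12}{M+2}\le-4+\frac{25}{M_t}.
\]

\emph{Step 3: the new maximum.} Keep $x=x_{t+1}$ fixed and lower $M$ from $M_t+1/n$ to $M_{t+1}$. The function $\Phi$ is continuous and piecewise smooth in $M$. If $h$ entries exceed $M-1$, then $\partial\Phi/\partial M\ge-2Mh$ and $\Phi\ge h(M-1)^2$. As $M\ge3$, this gives $M\,\partial\Phi/\partial M\ge-\frac92\Phi$. So $F$ is non-decreasing in $M$, and this step does not increase it.
\end{proof}

Now fix a $k$-decision sequence. Let $L=M_T$ be the largest of $M_1,\dots,M_{k+1}$. Every dry spell has length at most $n(L+1)$, so it suffices to bound $L$, and we may assume $L\ge4$.

Let $I=\lfloor n(L-3)\rfloor$. We have $T\ge nL>I$, and $M_{T-i}\ge L-i/n\ge3$ for $0\le i\le I$. All balances exceed $-1$, and $(y-M+1)^+\le y^2$ for $M\ge3$. By Lemma~\ref{lem:basic}(iv), it follows that $F_{T-I}\le L^5\cdot13L\cdot3\mu$. Moreover, $F_T\ge L^7$. Lemma~\ref{lem:decay} now yields
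\[
\ln\frac{39\mu}{L}\ge\frac{4I}{n}-25\sum_{i=1}^I\frac1{nL-i}\ge4(L-4)-25\ln L .
\]
Hence $L\le\frac14\ln\mu+6\ln L+5$. This implies first $L=O(\ln\mu)$ and then $L\le\frac14\ln\mu+O(\ln\ln\mu)$. \qed

\subsection{The Lower Bound in Theorem~\ref{thm:dry}}

For bounded $\mu$, the claim is trivial once $C$ is large. So we assume that $\mu$ is sufficiently large. We work with the weights $\alpha_t$, and set
\[
\lambda=\lceil\ln\mu\rceil,\qquad D=n/\lambda,\qquad H=\lfloor\mu/\lambda^5\rfloor .
\]
The electorate consists of a voter $v$, of \emph{sponsors} $a_1,b_1,\dots,a_H,b_H$, and of \emph{commoners}. We fix one commoner $z$.

There are $\mu$ alternatives: $c^*$ and $\mu-1$ \emph{defaults}. Voter $v$ and each sponsor have a default of their own. The commoners are spread evenly over the remaining defaults, so that at most $3n/\mu$ of them share one. To \emph{offer} a set $S$ means that the voters in $S$ approve only $c^*$ and everybody else approves only her default. We never offer $v$, and we will see that $c^*$ wins every round. So $v$ is never satisfied.

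\subsubsection*{The construction}

In rounds $t\le n/(4H+2)$, we offer all commoners. Their total weight is $n-(2H+1)t\ge n/2>t$, so $c^*$ wins. After this opening, $0<\alpha(z)\le1$.

We continue in \emph{steps}, where $t$ always denotes the next round. Over time, sponsors \emph{retire}. Commoners and retired sponsors are called \emph{light}, and the \emph{gap} of a light voter $u$ is $g(u)=\alpha_t(z)-\alpha_t(u)$. We maintain counters $s$ and $r$, initially $s=0$ and $r=1$, with the following meaning. For $0\le i<r$, the two sponsors with index $s+1-i$ have each paid exactly $iD$. Sponsors with a smaller index have retired, and those with a larger index have paid nothing. Let $f=H-s$.

As long as $t\le n\lambda/4$ and $f>2\lambda^5$, we perform one of two steps.

\begin{description}
\item[Sweep.] This step is used if $\alpha_t(z)<\lambda+2$ or $t>(r+1)D$. It has $r$ rounds. For $i=0,\dots,r-1$, we offer $a_{s+1-i}$ and $b_{s+1-(r-1-i)}$ together with $\lambda-2$ commoners other than $z$ who have not yet been offered in a sweep. Afterwards, the two sponsors with index $s+2-r$ have each paid $rD$. If their weight is at most that of $z$, they retire. Otherwise we increase $r$ by one. In both cases we increase $s$ by one.
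\item[Pause.] In all other cases, we play one round and offer all light voters with gap less than $2$.
\end{description}

\subsubsection*{Correctness}

We show by induction that $c^*$ always wins, that all offered voters pay, and that between steps
\begin{enumerate}[label=(\alph*),nosep]
\item $(r-1)D<t\le(r+2)D$,
\item $0<\alpha_t(z)\le\lambda+2+\lambda^2r$, and
\item all gaps lie in $[0,2D]$.
\end{enumerate}
These conditions hold after the opening.

We first note some consequences. By (a), $r\le\lambda^2/4+1$ at the start of a step, so $r\le\lambda^2$ throughout. By (b) and (c), light voters have weight at most $2\lambda^4<D$, also during a sweep. After the opening, $t\ge n/(4H+2)\ge\lambda^5n/(5\mu)\ge 2\lambda^4\cdot3n/\mu$. Hence every default has score at most $t$. Finally, at most $H\lambda^3\le n/\lambda^2$ commoners are ever used in sweeps. The other commoners have gap $0$, and there are at least $n/(1+1/\lambda)$ of them.

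In a pause, the offered voters have weight more than $\lambda$ each and more than $n\lambda/2>t$ in total. So $c^*$ wins, and each of them pays an amount $\pi\in[1,1+1/\lambda]$. Gaps below $2$ stay the same and the other gaps decrease by $\pi$. The weight of $z$ stays positive and does not increase. Since $t\le(r+1)D$ before the pause, (a)--(c) are preserved.

In a round $t$ of a sweep, both offered sponsors have positive weight by (a), and together they have $2t-(r-1)D>t$. The offered commoners have the same positive weight as $z$. So $c^*$ wins, and all $\lambda$ offered voters pay $D$. The gaps of the offered commoners change from $0$ to $D$, and all other gaps stay the same.

Let $t'=t+r$ be the first round after a sweep that starts in round $t$. The two sponsors who may retire have weight $t'-rD>-D$. If they retire, their gaps thus lie in $[0,2D]$. If not, then $t'>rD$. This proves (c) and the first inequality in (a). If $t>(r+1)D$, their weight exceeds $D$, so $r$ increases. Since a sweep adds at most $\lambda^2<D$ to both $t$ and $\alpha(z)$, this preserves (b) and the second inequality in (a). If $t\le(r+1)D$, then $\alpha_t(z)<\lambda+2$, and both conditions are again preserved.

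\subsubsection*{The length of the dry spell}

Let $\Gamma$ be the sum of all gaps and $W$ the sum of their squares. All weights add up to $n$. Fewer than $2f+2r$ voters are not light, and each of them has weight at most $t$. Using (a) and $f\ge2\lambda^5$, we obtain
\begin{equation}\label{eq:gaps}
\Gamma\le2\lambda^4n+(2f+2r)t\le2D\bigl(\lambda^5+(f+r)(r+2)\bigr)\le2Df(r+3).
\end{equation}
Consider the potential
\[
Z=fr+\frac{W}{(\lambda-2)D^2},
\]
which equals $H$ after the opening. A sweep lowers $fr$ by at most $r$ and raises $W$ by at least $r(\lambda-2)D^2$, so it does not decrease $Z$. A pause lowers $W$ by at most $2\pi\Gamma$. By \eqref{eq:gaps}, it lowers $Z$ by at most
\[
\frac{4\pi f(r+3)}{(\lambda-2)D}\le\frac4n\cdot\frac{\lambda+1}{\lambda-2}\Bigl(1+\frac3r\Bigr)Z .
\]
Thus a pause lowers $\ln Z$ by $O(1/n)$. Once $t\ge n$, we have $r\ge\lambda-2$ by (a), and a pause lowers $\ln Z$ by at most $\frac4n(1+O(1/\lambda))$. There are at most $n\lambda/4$ pauses. Hence, between steps,
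\[
\ln Z\ge\ln H-\frac{4t}{n}-O(1).
\]
If the construction stops because $t>n\lambda/4$, we are done. Otherwise it stops with $f=2\lambda^5$. Then $W\le2D\Gamma$ and \eqref{eq:gaps} give $Z=O(\lambda^7)$. Therefore $t\ge\frac n4(\ln\mu-12\ln\lambda-O(1))$, and $v$ has lost the first $t-1$ rounds. \qed

\section{Proofs for Section~\ref{sec:prop}}\label{app:few}

\subsection{The Upper Bound in Theorem~\ref{thm:few}}

Fix a sequence with at most $k$ rounds. By \eqref{eq:quota}, it suffices to bound $P_t$ in all of its rounds. Call a pair $(W,\theta)$ \emph{valid} if $\sum_v(x_t(v)-W/n)^+\le\theta$ in every round $t$. In this case $P_t\le W+\theta$. Let $\Lambda=\ln(4k^2)$.

\begin{lemma}\label{lem:scale}
If $(W,\theta)$ is valid and $4\le\theta\le W\le k$, then $(10\Lambda W/\theta,\,5m\theta)$ is valid.
\end{lemma}

\begin{proof}
Let $w=W/n$ and $u=w/\theta$. If $P_t\ge2m\theta$, then $\sigma_t\ge2\theta$, and validity gives
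\begin{equation}\label{eq:wide}
\sum_{v\in S_t}\min(x_t(v),w)\ge\theta .
\end{equation}
In particular, the individual payment $d=1/|S_t|$ is at most $u$. So such a round does not increase $B_t=\sum_v(x_t(v)^--u)^+$. After any other round, $B_{t+1}\le Q_{t+1}\le P_t<2m\theta$. Hence $B_t\le2m\theta$ for all $t$.

Let $\varphi$ be the convex function with $\varphi(0)=0$ and
\[
\varphi'(y)=\begin{cases}\min(y,w)&\text{if }y\ge0,\\-\theta\min(-y,u)&\text{if }y<0,\end{cases}
\]
and let $U_t=\sum_v\varphi(x_t(v))$. Since $|\varphi'|\le w$, we have $U_t\le2wP_t\le2k^2/n$. By Jensen's inequality, $U_t\ge n\varphi(1/n)=1/(2n)$.

Suppose that $P_t$ and $P_{t+1}$ are both at least $5m\theta$. The derivative $\varphi'$ is $\theta$-Lipschitz. By \eqref{eq:wide}, the payments of round $t$ therefore change $U$ by at most $-d\theta+|S_t|\theta d^2/2\le0$. By convexity, the subsequent income changes $U$ by at most
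\[
\frac1n\sum_v\varphi'(x_{t+1}(v))\le\frac{P_{t+1}-\theta(Q_{t+1}-B_{t+1})}{n}\le-\frac{\theta P_{t+1}}{4n}\le-\frac{\theta}{8W}U_{t+1}.
\]
Here we used $Q_{t+1}-B_{t+1}\ge P_{t+1}-1-2m\theta\ge P_{t+1}/2$ and $\theta\ge4$. Thus
\[
\ln U_t-\ln U_{t+1}\ge\ln\Bigl(1+\frac\theta{8W}\Bigr)\ge\frac{\theta}{9W}.
\]
Since $\ln U$ ranges over an interval of length $\Lambda$, at most $1+9\Lambda W/\theta\le10\Lambda W/\theta$ consecutive rounds can have $P_t\ge5m\theta$. Recall that $P_1=1$. For every round $t$, there is hence a round $t'\le t$ with $t-t'\le10\Lambda W/\theta$ and $P_{t'}<5m\theta$. The lemma follows from $x_t(v)\le x_{t'}(v)+(t-t')/n$.
\end{proof}

Let $\theta_i=10\Lambda(5m)^i$ and $W_i=k(5m)^{-i(i-1)/2}$, so that $W_{i+1}=10\Lambda W_i/\theta_i$. The pair $(W_0,\theta_0)$ is valid because no balance exceeds $k/n$. By Lemma~\ref{lem:scale}, the pairs $(W_i,\theta_i)$ are valid up to and including the first $i$ with $W_i<\theta_i$. This index is at most $\lceil\sqrt{2\ln k/\ln(5m)}\rceil$. Therefore
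\[
P_t\le2\theta_i\le100\,m\Lambda\exp\bigl(\sqrt{2\ln(5m)\ln k}\bigr).
\]
For $2\le m\le k$ we have $\ln m\le\sqrt{\ln m\ln k}$, so this is $\exp(O(\sqrt{\ln m\ln k}))$. \qed

\subsection{The Lower Bound in Theorem~\ref{thm:few}}

\begin{lemma}\label{lem:generations}
Let $m\ge2$, $I\ge1$, and $R=10^5m^I$. There is a decision sequence with $m$ alternatives, singleton approval sets, and at most $3R^{2I+2}$ rounds, in which a uniform group with share more than $\frac12$ has shortfall at least $\frac1{32}\bigl(\frac{m+1}2\bigr)^I-3$.
\end{lemma}

\begin{proof}
For $0\le i\le I$, let
\[
a_i=\tfrac18\bigl(\tfrac{m+1}2\bigr)^i\qquad\text{and}\qquad T_i=R^{2(I-i+1)}.
\]
Let $a=a_I$ and $b_0=a_0$, and for $i\ge1$ let $b_i=a_i-a_{i-1}=\frac{m-1}2a_{i-1}\ge\frac1{16}$. We choose $n$ such that all set sizes below are integers.

Initially, the voters are divided into a set $K_0$ of size $nb_0/T_0$ and two \emph{parties} $G$ and $B$ with $|G|=2|B|$. The group $G$ will be uniform, and its share $p$ exceeds $\frac12$. The sequence consists of stages $0,\dots,I$ and a finale. Stage $i$ ends as soon as it has lasted at least $T_i$ rounds and $B$ has positive balance. At the start of stage $i\ge1$, we remove a set $K_i$ of $nb_i/T_i$ voters from $B$. The members of $K_0,\dots,K_I$ are called \emph{savers}.

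For stage $i$, we divide $K_i$ into $m-1$ equal parts. To \emph{offer} a set $S$ means that the voters in $S$ approve only $c^*$. Outside $S$, the parts of $K_i$ approve the $m-1$ other alternatives, one each, and all remaining voters approve the first of these alternatives.

\begin{description}
\item[Stage $0$.] We offer $G$, $B$, $G$, and repeat this pattern with period three.
\item[Stage $i\ge1$.] Let $O=K_0\cup\dots\cup K_{i-1}$. If some party has positive balance, we offer $O$ together with a party of largest total balance. Otherwise we play a \emph{debt round}: we remove $n/(RT_i)$ voters from $K_i$ and offer them together with $O$. These \emph{debtors} are no longer savers and are not offered again.
\end{description}

We show by induction over the rounds that, until the end of stage $I$,
\begin{enumerate}[label=(\alph*),nosep]
\item there are at most $R/2000$ debt rounds,
\item members of $K_j$ have weight in $(0,1.01\,T_j]$, and at least $0.99\,T_j$ once stage $j$ is over, and
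\item $c^*$ wins every round and all offered voters pay.
\end{enumerate}

At most $na/R^2$ voters are ever savers, so both parties always have at least $n/4$ members. Outside debt rounds, every payer thus pays weight at most $4$. So members of $B$ have weight more than $-3$, and they do not pay while their weight is non-positive. Hence stage $i$ has at most $T_i+3$ rounds, and stages $i,\dots,I$ together have at most $2T_i$ rounds.

\emph{Condition (a).} In stage $i\ge1$, we have $|O|\le na/T_{i-1}\le n/(RT_i)$. In a debt round of this stage, each payer therefore pays a weight between $RT_i/2$ and $RT_i$. By (b), the weights of the new debtors then stay between $-RT_i$ and $-RT_i/4$ until the end of stage $I$. So every past debt round contributes between $\frac14$ and $1$ to $Q_t$. In a debt round only savers have positive balance, so $Q_t<P_t\le1.01a$ by (b). Hence there are at most $4.04a+1\le R/2000$ debt rounds.

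\emph{Condition (b).} Each party owes less than $1$ by Lemma~\ref{lem:basic}(iii). Thus $P_t\le R/2000+3$, and members of $B$ have weight at most $4P_t\le R$. It follows that the members of $K_j$ start stage $j$ with weight in $(0,R]$. They gain between $T_j$ and $T_j+3$ during this stage, and $R+3\le0.01\,T_j$. In later stages they pay weight at least $1$ in every round, so their weight does not increase. Their total later payment is at most
\[
4\cdot2T_{j+1}+\frac R{2000}\cdot RT_{j+1}\le0.01\,T_j .
\]

\emph{Condition (c).} In stage $0$, let $\kappa=x_t(K_0)\le1.01/8<\frac16$. The pair $\bigl(x_t(G)+\frac23\kappa,\;x_t(B)+\frac13\kappa\bigr)$ cycles through $(\frac23,\frac13)$, $(\frac13,\frac23)$, $(1,0)$. So the offered party has balance at least $\frac23-\frac23\kappa>\frac12$, while all other voters have total savings at most $\frac13+\kappa<\frac12$.

Now consider stage $i\ge1$. By (a), each $K_j$ loses at most $n/(2000\,T_j)$ members, which is less than one percent. With (b), this gives $x_t(O)\ge0.9\,a_{i-1}$. Each part of $K_i$ has balance at most $1.01\,b_i/(m-1)=0.505\,a_{i-1}$. Earlier debtors have no savings. A party that is not offered either has no savings or has at most those of the offered party. Hence $c^*$ wins. All offered voters have positive weight, so they all pay. This completes the induction.

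\emph{The finale.} After stage $I$, the savers have total balance at least $0.9a$, by the same estimate as for $O$. As long as $x_t(G)<a/4-1$, we let all voters outside $G$ approve $c^*$ and let $G$ approve another alternative. The balance of $G$ starts above $-1$ and grows by $p>\frac12$ with every lost round. Before each round of the finale, fewer than $a/2$ such rounds have therefore been played. So the savers still hold at least $0.4a>x_t(G)$, and $G$ loses again.

Let $T$ be the total number of rounds. Then $T\le2T_0+a/2+1\le3R^{2I+2}$ and $x_{T+1}(G)\ge a/4-1$. In a round that satisfies $G$, the only other payers are savers from earlier stages, and each of them pays balance at most $4/n$. Their total contribution to these rounds is at most
\[
\sum_{j<I}\frac{nb_j}{T_j}\cdot2T_{j+1}\cdot\frac4n\le\frac{8a}{R^2}\le1 .
\]
The group itself has paid $p(T+1)-x_{T+1}(G)$. Its satisfaction is thus at most $pT-a/4+3$.
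\end{proof}

To finish the proof of Theorem~\ref{thm:few}, choose a constant $C_0\ge1$ such that $3R^{2I+2}\le m^{C_0I^2}$ for all $m\ge2$ and $I\ge1$. Given a large $k$ and $2\le m\le k$, let
\[
m'=\min\bigl(m,\lfloor k^{1/C_0}\rfloor\bigr)\qquad\text{and}\qquad I=\Bigl\lfloor\sqrt{\ln k/(C_0\ln m')}\Bigr\rfloor .
\]
Then $m'\ge2$, $\ln m'\ge\ln m/(2C_0)$, and $I\ge1$. We apply Lemma~\ref{lem:generations} to $m'$ and $I$. The resulting sequence has at most $k$ rounds. Since $(m'+1)/2\ge\sqrt{m'}$, the shortfall is at least
\[
\tfrac1{32}\exp\bigl(\tfrac12I\ln m'\bigr)-3\ge\tfrac1{32}\exp\Bigl(\tfrac14\sqrt{\ln m'\ln k/C_0}\Bigr)-3 .
\]
For a suitable $c>0$ and all large $k$, this is at least $\exp(c\sqrt{\ln m\ln k})$. \qed

\end{document}
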